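# Sharp Stability Exponents for Linear and Nonlinear Sampling of Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of $L$ subspaces of dimension $k$ can be sampled injectively with $2k$ linear measurements, but the inverse map may be very unstable. We determine how much instability is unavoidable. Fix $k$ and the number of samples $M\ge 2k$, and let $L$ grow. In the worst case over all unions, the best linear sampling map has condition number $L^{2/(M-2k+1)+o(1)}$, and the best map of any kind has condition number $L^{1/(\lfloor M/2\rfloor-k+1)+o(1)}$. Nonlinear measurements therefore improve the exponent exactly when $M$ is even. At $M=2k$ they reduce $L^2$ to $L$.

For every union of $L$ distinct $k$-dimensional coordinate subspaces, we show that the optimal exponent lies between $1/M$ and $1/(M-k)$. In particular, for fixed $k$, there are $2k$ nonlinear measurements that sample all $k$-sparse vectors in $\mathbb R^N$ with condition number at most $N^{1+o(1)}$. The nonlinear results are existence theorems and do not provide efficient algorithms.

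**Index Terms**

Unions of subspaces, sampling theorems, nonlinear measurements, bi-Lipschitz embedding, condition number

## I. INTRODUCTION

### A. Injective and stable sampling

Lu and Do [2] and Blumensath and Davies [1] showed that $2k$ linear samples identify every signal in a finite union of $k$-dimensional subspaces. Stability costs more. For $L$ subspaces, $O(k+\log L)$ random samples give a bounded condition number [1]; see also [3], [4]. In the other direction, the packing argument of [1] forces a condition number of order at least $L^{1/M}$ when the subspaces are separated.

These results do not say how stability improves as samples are added to the first $2k$, or whether packing is the only obstruction. Motivated by embedding theory [5], the authors of [1] also raised the possibility of nonlinear measurements. We settle these questions for the worst-case exponent of $L$, with $k$ and $M$ fixed.

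### B. Unions of linear subspaces

Let $\mathcal A=S_1\cup\dots\cup S_L\subset\mathbb R^N$ with $\dim S_i\le k$. We assume nothing about $N$ or about the angles and intersections of the subspaces.

For an injective map $f:\mathcal A\to\mathbb R^M$, let $K_F$ and $K_I$ be the Euclidean Lipschitz constants of $f$ and $f^{-1}$. The *condition number* of $f$ is $K_FK_I$. Once the gain $K_F$ is normalised to one, it measures the worst amplification of measurement noise.

Let $\kappa(\mathcal A,M)$ be the infimum of the condition number over all $f$. Let $\kappa(k,L,M)$ be its supremum over all unions of at most $L$ subspaces of dimension at most $k$. Define $\kappa_{\rm lin}$ in the same way using only linear maps.

### C. Contribution

Our main result is that, for fixed $k\ge1$ and $M\ge2k$, as $L\to\infty$,

$$
\kappa_{\rm lin}(k,L,M)=L^{\frac{2}{M-2k+1}+o(1)},\qquad
\kappa(k,L,M)=L^{\frac{1}{\lfloor M/2\rfloor-k+1}+o(1)}. \tag{1}
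$$

Both exponents depend only on the surplus $M-2k$. The main work is the nonlinear upper bound for even $M$. The same method gives the upper exponent $1/(M-k)$ for all unions of coordinate subspaces. The table lists the first few exponents.

| Samples $M$ | $2k$ | $2k+1$ | $2k+2$ | $2k+3$ |
|---|---|---|---|---|
| Worst union, linear maps (sharp) | $2$ | $1$ | $2/3$ | $1/2$ |
| Worst union, all maps (sharp) | $1$ | $1$ | $1/2$ | $1/2$ |
| Coordinate unions, all maps (upper bound) | $1/k$ | $1/(k+1)$ | $1/(k+2)$ | $1/(k+3)$ |

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Distances, diameters and closed balls $B(x,r)$ refer to the maximum norm unless stated otherwise. A *flat* is an affine subspace, and a *dyadic* number is an integer power of two.

Positive constants $c,C$ depend only on fixed parameters such as $k$, $M$ and $\eta$. The symbol $\Pi$ denotes a quantity at most $(\log L)^C$, which may change from line to line. In upper bounds $L$ only bounds the number of subspaces from above, so we assume that it is large. We put $\Lambda=L^6$. The space $\mathbb R^0$ is a point.

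We use the Lovász local lemma [14] in the following form. Suppose finitely many events are determined by independent variables, each has probability at most $p$, and each shares variables with at most $d$ others. If $4p(d+1)\le1$, they can all be avoided.

### E. Paper overview

Section II reviews related embedding results and treats linear maps. Section III treats arbitrary maps. Section IV applies the method to sparse models, and Section V discusses what remains open. The longer proofs are in the appendices.

## II. LINEAR SAMPLING MAPS

### A. Embeddings into a fixed dimension

The closest earlier result concerns finite sets. Matoušek [6] proved that every $n$-point metric space embeds in $\mathbb R^d$ with distortion $O(n^{2/d}\log^{3/2}n)$, and that distortion of order $n^{1/\lfloor(d+1)/2\rfloor}$ can be necessary; see also [7]. This corresponds to $k=1$ and $M=d+1$. Formula (1) includes that case, together with the odd dimensions in which those two bounds differ.

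Our concern is mainly $k\ge2$, which is not a problem about finite sets. A net controls only distances above its mesh, whereas subspaces may intersect or approach each other at arbitrarily small scales. Our estimates must hold at all of these scales at once.

Kolmogorov and Barzdin [8] and Gromov and Guth [9] constructed thick embeddings of graphs and complexes of bounded degree. From [9] we borrow the idea of first spreading a set at random and then removing the few remaining collisions.

### B. The linear exponent

**Theorem 2.1.** For fixed $k\ge1$ and $M\ge2k$, and all $L\ge2$,
$$
cL^{2/(M-2k+1)}\le\kappa_{\rm lin}(k,L,M)\le CL^{2/(M-2k+1)}\sqrt{\log L}.
$$

The proof is in Appendix I. A Gaussian matrix attains the upper bound.

Smooth measurements cannot improve on linear ones. If $f:\mathbb R^N\to\mathbb R^M$ is differentiable at the origin, then $(f(tx)-f(0))/t\to Df(0)x$. Since $\mathcal A$ is a cone, $Df(0)$ inherits both Lipschitz bounds of $f$ on $\mathcal A$. Any gain must therefore come from nonsmooth maps.

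## III. ARBITRARY SAMPLING MAPS

### A. A sufficient condition

**Theorem 3.1.** Fix $k\ge1$, $M\ge2k$ and $\eta>0$. Every union $\mathcal A$ of at most $L$ subspaces of dimension at most $k$ satisfies
$$
\kappa(\mathcal A,M)\le C(k,M,\eta)\,L^{\frac1{\lfloor M/2\rfloor-k+1}+\eta}.
$$

One sample will record the size of the signal. The normalised signal is then sampled by a pair $(G,h)$. The *base map* $G$ has fibres that break into small pieces, and $h$ separates those pieces. The condition imposed on $G$ is a weighted, local version of the Lipschitz lightness of Cheeger and Kleiner [10].

Let $Y$ be a subset of a space with the maximum norm, let $X\subset Y$ be bounded, and let $G:Y\to\mathbb R^m$.

**Definition (linked points).** Two points are *$\sigma$-linked* if they are joined by a finite chain in $Y$ whose steps are at most $\sigma$ and whose image under $G$ has diameter at most $\sigma$.

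We use three conditions.

**(G1)** $G$ is $\Pi$-Lipschitz.

**(G2)** For each dyadic $s$, some points of $X$ are designated *$s$-quiet*. Each point is $s$-quiet for all but $\Pi$ values of $s$. If $x,y$ are $s$-quiet, $|x-y|\le\Lambda s$ and $|Gx-Gy|\le6s$, then $x,y$ are $C_0s$-linked. Here $C_0\ge6$ is a constant.

**(G3)** There are a fixed $\alpha>0$, a number $1\le K\le L^3$, and for each $\sigma>0$ a finite partition of $X$ into *$\sigma$-cells*, with the following properties. Call two cells *adjacent* if they contain $\sigma$-linked points.

- (a) Points of $X$ that share a $\sigma$-cell, or are $\sigma$-linked, are within $K\sigma$ of each other.
- (b) Each $\sigma$-cell is adjacent to at most $\Pi$ of the $\sigma$-cells.
- (c) For $T\ge1$, each $T\sigma$-cell meets at most $\Pi T^\alpha$ of the $\sigma$-cells.

**Proposition 3.2 (completing a base map).** Assume (G1)–(G3), and fix an integer $e$ with $e>m$ and $e>\alpha$. There is $h:X\to\mathbb R^e$ such that $(G,h)$ has condition number at most $\Pi K$ on $X$, in the maximum norms.

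The next proposition supplies the cells. For $j$-dimensional flats $F_t\subset\mathbb R^D$ with weights $\omega_t\ge1$, put
$$
W=\sum_t\omega_t,\qquad
w(x,R)=\sum_t\omega_t\Big(1+\frac{\operatorname{dist}(x,F_t)}R\Big)^{-D-1}.
$$

**Proposition 3.3 (cells).** Fix $D$, $\alpha>j$ and $0\le\theta\le1/(\alpha-j)$. Let $\pi:X\to\bigcup_tF_t$ be a bounded map that does not decrease distances, and let $A\ge1$. Suppose that, for all $\sigma$-linked $x,y\in X$,
$$
R\ge A\sigma\,w(\pi x,R)^\theta\quad\Longrightarrow\quad|\pi x-\pi y|\le R. \tag{2}
$$
Then (G3) holds with $K=AW^{(1+j\theta)/\alpha}$, provided $K\le L^3$.

**Proposition 3.4 (a base map for flats).** Fix $D$ and $0\le j\le m$, and put $\beta=m+1-j$. Let $Y$ be a union of $L$ flats of dimension $j$ in $\mathbb R^D$, and let $X\subset Y$ be bounded. There are an ordering $F_1,\dots,F_L$, weights $\omega_t\ge1$ with $W\le L\Pi$, and a map $G:Y\to\mathbb R^m$ satisfying (G1), (G2) and the following property. If $x,y$ are $\sigma$-linked, $F_t$ is the first flat meeting $B(x,R)$, and $R\ge\sigma\omega_t^{1/\beta}$, then $|x-y|\le R$.

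These propositions are proved in Appendices II–IV.

**Lemma 3.5.** Let $\mathcal A$ be a union of subspaces and $X=\{x\in\mathcal A:|x|=1\}$. If $X$ embeds in $\mathbb R^{M-1}$ with condition number $K$, then $\mathcal A$ embeds in $\mathbb R^M$ with condition number at most $16K$, both in the maximum norms.

*Proof.* Normalise the embedding $f_0$ to be 1-Lipschitz with $|f_0|\le2$. Put $f(au)=(a,af_0(u))$ for $a\ge0$ and $u\in X$. Let $x=au$ and $x'=a'u'$. Since $a'|u-u'|\le2|x-x'|$, the map $f$ is 4-Lipschitz. Also $a'|f_0(u)-f_0(u')|\le3|f(x)-f(x')|$. Hence
$$
|x-x'|\le|a-a'|+a'|u-u'|\le(1+3K)|f(x)-f(x')|. \qquad\blacksquare
$$

*Proof of Theorem 3.1.* For odd $M$, use Theorem 2.1. Otherwise write $M=2m+2$ and put $j=k-1$, so that $\beta=m+1-j=M/2-k+1$. Fix $0<\varepsilon\le1/4$.

By Theorem 2.1, a linear map sends $\mathcal A$ into $\mathbb R^D$ with condition number at most $L^\varepsilon$, where $D\ge2k$ depends only on $k$ and $\varepsilon$. We may therefore work in $\mathbb R^D$.

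The set $X=\{x\in\mathcal A:|x|=1\}$ is covered by the intersections of the subspaces with the hyperplanes $x_i=\pm1$. It thus lies in a union $Y$ of $2DL$ flats of dimension $j$. Apply Proposition 3.4, with $2DL$ in place of $L$.

Take $\alpha=m+1-\varepsilon$ and $\theta=1/(\beta-\varepsilon)$. On $X$ we have $w\ge1$, and $w(x,R)\ge2^{-D-1}\omega_t$ whenever $F_t$ meets $B(x,R)$. So (2) holds with $\pi$ the identity and $A=2^{D+1}$. Proposition 3.3 gives (G3) with $K\le\Pi L^{1/(\beta-\varepsilon)}$.

Proposition 3.2, with $e=m+1$, embeds $X$ in $\mathbb R^{2m+1}$. Lemma 3.5 now gives
$$
\kappa(\mathcal A,M)\le\Pi L^{\varepsilon+1/(\beta-\varepsilon)}.
$$
Choose $\varepsilon$ small in terms of $\eta$. ∎

### B. A necessary condition

**Theorem 3.6.** For fixed $k\ge1$ and $M\ge2k$,
$$
\kappa(k,L,M)\ge cL^{1/(\lfloor M/2\rfloor-k+1)}.
$$

The proof follows Matoušek's strategy [6] of approximating a set that has no topological embedding.

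*Proof.* Put $n=\lfloor M/2\rfloor+1>k$ and work in $\mathbb R^{2n+1}$, with standard basis $(\mathbf e_i)$. For index sets $J\subset I$ of sizes $k$ and $n$, an index $i\in J$, and a point $a$ of the $\varepsilon$-grid in $[-1,1]^{I\setminus J}$, take the subspace
$$
\operatorname{span}\big(\{\mathbf e_i+a\}\cup\{\mathbf e_l:l\in J\setminus\{i\}\}\big).
$$
There are at most $C\varepsilon^{-(n-k)}$ such subspaces. Their union $\mathcal A$ passes within $C\varepsilon$ of every $n$-sparse vector of norm at most one, as is seen by taking $i$ to be the position of a largest entry.

Let $f:\mathcal A\to\mathbb R^M$ be 1-Lipschitz. By Kirszbraun's theorem it extends to a 1-Lipschitz map on $\mathbb R^{2n+1}$.

Given a unit vector $u$ whose coordinates sum to zero, subtract its median from every coordinate and normalise. The resulting vector $v(u)$ is an odd continuous function on a sphere of dimension $2n-1\ge M$. Its positive and negative parts $v^\pm$ are $n$-sparse. By the Borsuk–Ulam theorem, the odd map $u\mapsto f(v^+)-f(v^-)$ has a zero.

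At that zero, choose $x,y\in\mathcal A$ within $C\varepsilon$ of $v^+$ and $v^-$. Then $\|x-y\|\ge1-C\varepsilon$, whereas $\|f(x)-f(y)\|\le C\varepsilon$. Take $\varepsilon=CL^{-1/(n-k)}$. ∎

Theorems 2.1, 3.1 and 3.6 prove (1).

## IV. EXAMPLES

### A. Structured sparse signals

The subspaces in the last proof are nearly parallel. Coordinate subspaces behave much better, however their supports overlap.

**Theorem 4.1.** Fix $k\ge1$, $M\ge2k$ and $\eta>0$. Every union $\mathcal A$ of $L$ distinct $k$-dimensional coordinate subspaces satisfies
$$
\frac{L^{1/M}}{3\sqrt k}\le\kappa(\mathcal A,M)\le C(k,M,\eta)\,L^{\frac1{M-k}+\eta}.
$$

*Proof.* The lower bound is the packing argument of [1], which does not need linearity. The indicator vectors of the supports have mutual Euclidean distances between $\sqrt2$ and $\sqrt{2k}$. For a map with condition number $K$, comparing volumes gives $L\le(1+2\sqrt kK)^M$.

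For the upper bound we may use the maximum norm, since differences of signals are $2k$-sparse. Let $X=Y=\{x\in\mathcal A:|x|=1\}$ and $m=j=k-1$. Write $1=g_1\ge\dots\ge g_k$ for the $k$ largest magnitudes of the entries of $x$, and put
$$
G(x)=(g_2,\dots,g_k),\qquad V(x)=\{0,\pm g_1,\dots,\pm g_k\}.
$$
The map $G$ is 1-Lipschitz. If $|Gx-Gy|\le\sigma$, every entry of $y$ is within $\sigma$ of $V(x)$. Along a $\sigma$-linking chain, each entry therefore moves in steps of at most $\sigma$ inside the $\sigma$-neighbourhood of $2k+1$ numbers. Hence $\sigma$-linked points are within $3(2k+1)\sigma$ of each other.

Call $x$ $s$-quiet if no distance between elements of $V(x)$ lies in $(s,2\Lambda s]$. This excludes $O(\log L)$ dyadic scales. Suppose $x$ is $s$-quiet, $|x-y|\le\Lambda s$ and $|Gx-Gy|\le6s$. Each $y_i$ is within $6s$ of an element of $V(x)$. That element is within $2\Lambda s$ of $x_i\in V(x)$, and hence within $s$ of it. Thus $|x-y|\le7s$, which proves (G2).

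Fix $0<\varepsilon\le1/4$. Theorem 2.1 gives a linear map $\pi$ into a fixed $\mathbb R^D$ that, on $\mathcal A$, is $L^\varepsilon$-Lipschitz and does not decrease distances. The set $\pi(X)$ lies in $2kL$ flats of dimension $j$. With unit weights, (2) holds for $\theta=0$ and $A=CL^\varepsilon$.

Take $e=M-k>m$ and $\alpha=e-\varepsilon$. Propositions 3.3 and 3.2 and Lemma 3.5 give an embedding in dimension $m+e+1=M$ with condition number at most $\Pi L^{\varepsilon+1/(M-k-\varepsilon)}$. Choose $\varepsilon$ small. ∎

For these models, condition number $L^{a+o(1)}$ requires $1/a$ samples, and $\max\{2k,\,k+\lceil1/a\rceil\}$ samples suffice. Above the threshold $2k$, the packing bound is thus accurate to within $k$ samples for every coordinate model.

### B. $k$-sparse signals

Taking $L=\binom Nk$ gives the following.

**Corollary 4.2.** Fix $k\ge1$, $M\ge2k$ and $\eta>0$. For $N\ge k$, the set $\Sigma_k$ of $k$-sparse vectors in $\mathbb R^N$ satisfies
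$$
cN^{k/M}\le\kappa(\Sigma_k,M)\le CN^{k/(M-k)+\eta}.
$$
In particular, $cN^{1/2}\le\kappa(\Sigma_k,2k)\le CN^{1+\eta}$.

For comparison, classical sampling by $2k$ consecutive Fourier moments has condition number of order $N^{2k-1}$, because of clusters of adjacent spikes; see [15] for this scaling. With $2k$ nonlinear samples, the exponent is bounded independently of $k$.

## V. DISCUSSION AND CONCLUSION

Packing does not determine the stability of sampling a general union. At $M=2k$ it gives the exponent $1/(2k)$, while the true worst-case exponents are two for linear maps and one for arbitrary maps. The obstruction for arbitrary maps is topological. For coordinate models, packing gives the optimal exponent to within a factor of two at every $M\ge2k$.

Our constants depend on $k$ and $M$, so the results do not cover $k$ growing with $L$. The nonlinear construction is probabilistic and uses infinitely many scales, and we make no claim about efficient encoding or decoding. The exact exponent in Corollary 4.2 also remains undetermined.

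## APPENDIX I: PROOF OF THEOREM 2.1

Let $B$ be an $a\times b$ matrix, $a\ge b\ge1$, whose entries are independent Gaussians with variance one and arbitrary means. Then
$$
\Pr\{\sigma_{\min}(B)\le u\}\le Cu^{a-b+1}. \tag{3}
$$
Indeed, on this event some column is within $\sqrt b\,u$ of the span of the others. Conditionally on the others, this is a small-ball event for a Gaussian in at least $a-b+1$ dimensions.

Apply (3) to the restrictions of a standard Gaussian $M\times N$ matrix to the at most $L^2$ spaces $S_i+S_l$. With positive probability, all their smallest singular values are at least $cL^{-2/(M-2k+1)}$ and, by the Gaussian tail bound, all their norms are at most $C\sqrt{\log L}$. This proves the upper bound.

For the lower bound, work in $\mathbb R^{M+1}$ and put $p=M-2k+1$. By compactness there is a finite list of orthonormal bases such that every unit vector has its first two coordinates at least $1/2$ in one of them. Split each basis as
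$$
\mathbb R\mathbf e_1\oplus\mathbb R\mathbf e_2\oplus U\oplus U'\oplus\mathbb R^p,\qquad\dim U=\dim U'=k-1.
$$
Let $\varepsilon^{-1/2}$ be an integer. For each basis, include in $\mathcal A$ the subspaces
$$
\mathbb R(\mathbf e_1+a)+U\quad(a\in\sqrt\varepsilon\,\mathbb Z^p,\ |a|\le3),\qquad
\mathbb R(\mathbf e_2+b)+U'\quad(b\in\varepsilon\mathbb Z^p,\ |b|\le3\sqrt\varepsilon).
$$
There are at most $C\varepsilon^{-p/2}$ of them. Every unit vector $v$ is within $C\varepsilon$ of some $x-y$ with $x,y\in\mathcal A$. To see this, choose a suitable basis, approximate the last $p$ coordinates by $v_1a$, and approximate the remainder by $v_2b$.

A linear map $\Phi:\mathbb R^{M+1}\to\mathbb R^M$ annihilates some unit vector $v$. Every basis vector lies in $\mathcal A-\mathcal A$, so $\|\Phi\|\le CK_F$. Hence $\|\Phi(x-y)\|\le C\varepsilon K_F$, while $\|x-y\|\ge1-C\varepsilon$. Take $\varepsilon$ of order $L^{-2/p}$. ∎

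## APPENDIX II: PROOF OF PROPOSITION 3.2

We attach to each $x\in X$ a function $H_x:\mathbb R^m\to\mathbb R^e$ and modify these functions at successively finer scales. The value $h(x)$ will be the limit of $H_x(Gx)$.

For dyadic $s$, a *system at scale $s$* is a family $(H_x)$ of continuous functions, multi-affine on the cubes of the grid $s\mathbb Z^m$, such that
$$
H_x=H_y\ \text{ on }B(Gx,s)\quad\text{whenever $x,y$ are $s$-linked.}
$$
It is then also a system at every finer dyadic scale.

Let $\phi_v$, $v\in s\mathbb Z^m$, be the multi-affine hat functions of the grid. An *$s$-move* adds a system at scale $s$ of the form $\sum_v\phi_v\,u_v(x)$, where $|u_v(x)|\le s$ and all $u_v(x)$ vanish if $x$ is $s$-quiet.

All our systems arise from zero by moves at distinct scales. Each move changes the Lipschitz constant of $H_x$ by at most $C$, and by (G2) at most $\Pi$ moves affect $x$. So every $H_x$ is $\lambda$-Lipschitz, for a number $1\le\lambda\le\Pi$ that does not depend on the moves.

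An *$s$-stack* of $H$, centred at $(z,p)\in\mathbb R^m\times\mathbb R^e$, is the set
$$
\{x\in X:\ |Gx-z|\le2s,\ |H_x(z)-p|\le10\lambda s\}.
$$
Two points are *$\sigma$-remote* if their $\sigma$-cells are at distance at least four in the adjacency graph. By (G3a), points that are not $\sigma$-remote are within $7K\sigma$ of each other.

**Lemma A.** Let $H$ be a system at a scale at least $C_0s$, and let $C_0s\le\sigma\le Ls$. Suppose that every $s$-stack has diameter at most $L^5s$ and meets at most $\nu$ of the $\sigma$-cells. Fix $q\ge2$. There is a factor $\Pi$ such that, if $0<\delta\le1$ and
$$
\Pi\,\nu^{q-1}\delta^{e(q-1)-m}\le1, \tag{4}
$$
then after a suitable $s$-move no stack at scale $\delta s/(20\lambda)$ contains $q$ pairwise $\sigma$-remote points.

*Proof.*

*1) A random move.* For $v\in s\mathbb Z^m$, divide $\{y\in Y:|Gy-v|\le3s\}$ into *clusters*, the classes connected by chains in this set with steps at most $s$. Points in a cluster are $6s$-linked. Hence $H_x(v)$ is the same for all its points $x\in X$.

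Call a cluster *frozen* if it contains an $s$-quiet point of $X$. Give every other cluster meeting $X$ a *type* $(v,\ell,p)$. Here $\ell$ is the $\sigma$-cell of one chosen point of $X$ in the cluster, and $p$ is $H_x(v)$ rounded down to $s\mathbb Z^e$.

For each of the finitely many types choose an independent uniform vector $\xi\in[0,s]^e$. Put $u_v(x)=p+\xi-H_x(v)$ if $x$ lies in an unfrozen cluster at $v$, and $u_v(x)=0$ otherwise.

This is an $s$-move. Indeed, if $x,y$ are $s$-linked and $\phi_v$ does not vanish on $B(Gx,s)$, the linking chain lies in one cluster at $v$. Denote the new system by $H'$.

*2) Frozen clusters.* Suppose $x,y\in X$ lie in frozen clusters at $v$ and $|x-y|\le L^5s$. Choose a quiet point in each of the two clusters. These points are within $L^5s+2K\sigma\le\Lambda s$ of each other, and their images under $G$ are within $6s$. By (G2) they are $C_0s$-linked. Consequently
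$$
H_x(v)=H_y(v),\quad\text{and $x,y$ are not $\sigma$-remote.} \tag{5}
$$

*3) Bad events.* Fix a closed grid cube $E$, and consider the points $x$ with $\operatorname{dist}(Gx,E)\le s$. The *profile* of such a point records its $\sigma$-cell and, at each corner $v$, either its type or, if its cluster is frozen, the value $H_x(v)$. The profile and the random variables determine $H'_x$ on $E$. By (5), a cell admits only one frozen value at each corner, so there are finitely many profiles.

For each $q$-tuple of profiles of pairwise $\sigma$-remote points, the bad event is that the corresponding functions are pairwise within $\delta s$ at some $z\in E$. Avoiding all these events proves the lemma.

Discard the events that cannot occur. For a remaining event choose representatives $x_1,\dots,x_q$. Their old functions are pairwise within $3s$ somewhere on $E$, and hence within $5\lambda s$ at every corner. In particular the representatives lie in a common $s$-stack.

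*4) Probability.* Fix $z\in E$, and choose a corner $v$ with $\phi_v(z)\ge2^{-m}$. By (5), at most one representative is frozen at $v$. The others have distinct types, because points of the same type are not remote.

Condition on all variables except those of $q-1$ of these types. Then $q-1$ of the values $H'_{x_i}(z)$ are independent and uniform on cubes of side at least $2^{-m}s$, and the last value is fixed. The probability that all are within $3\delta s$ of each other is at most $(C\delta)^{e(q-1)}$. A net of $E$ with mesh $\delta s/\lambda$ now bounds the probability of the event by $\Pi\delta^{e(q-1)-m}$.

*5) Dependence.* Fix a type $(v,\ell,p)$. An event involving it belongs to one of the $2^m$ cubes at $v$. All its representatives lie in the $s$-stack centred at $(v,p)$, and one of them lies in a cell adjacent to $\ell$.

Within this stack, each cell gives at most $\Pi$ profiles over the cube. Indeed, at each corner there is at most one frozen value, and a type has at most $\Pi$ possible cells and $(C\lambda)^e$ possible lattice points. So the type occurs in at most $\Pi\nu^{q-1}$ events.

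Each event involves at most $q2^m$ variables. The local lemma therefore applies under (4). ∎

**Iteration.** Fix $q\ge2$ with $(e-\alpha)(q-1)\ge m+1$. We shall choose dyadic numbers $T_1,T_2$ between $\max(C_0,20\lambda)$ and $\Pi$. Put
$$
T=T_1T_2,\qquad s_i=s_1T^{1-i},\qquad\sigma_i=C_0s_i,
$$
where the dyadic number $s_1$ exceeds the diameters of $X$ and $G(X)$. We maintain the following statement.

> $(I_i)$ The current system has scale at least $C_0s_i$, and no $s_i$-stack contains two $\sigma_{i-1}$-remote points.

The zero system satisfies $(I_1)$, because all points of $X$ are $\sigma_0$-linked.

Assume $(I_i)$. Every $s_i$-stack has diameter at most $7KC_0Ts_i\le L^4s_i$. By (G3b) and (G3c), it meets at most $\Pi T^\alpha$ of the $\sigma_i$-cells. Apply Lemma A with $s=s_i$, $\sigma=\sigma_i$ and $\delta=20\lambda/T_1$. By the choice of $q$, condition (4) holds if
$$
T_1\ge\Pi\,T_2^{\alpha(q-1)}. \tag{6}
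$$

Every new $(s_i/T_1)$-stack lies in an old $s_i$-stack, so its diameter is at most $L^5s_i/T_1$. It contains no $q$ pairwise $\sigma_i$-remote points, so by (G3b) it meets at most $\Pi$ of the $\sigma_i$-cells. Apply Lemma A again, now for pairs, with $s=s_i/T_1$, the same $\sigma$, and $\delta=20\lambda/T_2$. Since $e>m$, condition (4) holds if $T_2\ge\Pi$. The result is $(I_{i+1})$.

The factors $\Pi$ in these two requirements do not depend on $T_1$, $T_2$ or $i$. We can therefore choose $T_2$ first and then $T_1$ by (6).

**The limit.** The moves made after $(I_i)$ have total size at most $2s_i$. So $h(x)=\lim H_x(Gx)$ exists. Put $f=(G,h)$.

Consider the contribution of one $s$-move to $h$. If $|x-y|\le s$ and $|Gx-Gy|\le s$, the points are $s$-linked, and their contributions differ by at most $C|Gx-Gy|$. Otherwise they differ by at most $2s\le\Pi|x-y|$. At most $\Pi$ moves affect $x$ or $y$. Hence $f$ is $\Pi$-Lipschitz.

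If $|f(x)-f(y)|\le s_i$, the system in $(I_i)$ satisfies $|H_x(Gx)-H_y(Gx)|\le(5+\lambda)s_i$. So $x,y$ share an $s_i$-stack, and $|x-y|\le7KC_0Ts_i$. This holds for every $i$, and $\operatorname{diam}X\le s_1$. Therefore
$$
|x-y|\le7KC_0T^2\,|f(x)-f(y)|\qquad(x,y\in X).
$$
Since $T\le\Pi$, the proposition follows. ∎

## APPENDIX III: PROOF OF PROPOSITION 3.3

We choose the size of a cell according to the mass around it, as in measured descent [13], and limit the rate at which that mass can decrease with $\sigma$. Identify $X$ with $\pi(X)$. Upper bounds on distances in $\pi(X)$ also hold in $X$.

**Mass.** Put $\mu(x,R)=R^jw(x,R)$. This function is continuous and nondecreasing in $R$. It changes by a bounded factor when $R$ is doubled or $x$ is moved by at most $R$. For a dyadic cube $Q$ with centre $c_Q$ and side $R$, write $\mu(Q)=\mu(c_Q,R)$.

For a fixed dyadic $r\le R$, the dyadic cubes $Q'$ of side $r$ meeting $B(c_Q,3R)$ satisfy
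$$
\sum_{Q'}\mu(Q')\le C\mu(Q). \tag{7}
$$
It suffices to check this for one flat $F$ of weight one. At most $C(R/r)^j2^{i(D-j)}$ of the centres lie within $2^ir$ of $F$, so the sum is at most $CR^j$. This proves (7) when $d=\operatorname{dist}(c_Q,F)\le8R$. When $d>8R$, the sum is at most
$$
C(R/r)^Dr^j(r/d)^{D+1}\le CR^j(R/d)^{D+1},
$$
which again proves (7).

Consequently, for any one dyadic side length and any $\nu\ge1$,
$$
\text{at most $C\nu$ cubes $Q'$ meet $B(c_Q,3R)$ and have $\mu(Q')\ge\mu(Q)/\nu$.} \tag{8}
$$
For sides larger than $R$ this is immediate.

**Cells.** For $x\in X$ define
$$
R_0(x,\sigma)=\min\{R>0:R\ge A\sigma w(x,R)^\theta\},\qquad
\mu^*(x,\sigma)=\sup_{\sigma'\ge\sigma}\Big(\frac\sigma{\sigma'}\Big)^{\alpha}\mu\big(x,R_0(x,\sigma')\big).
$$
The function $R_0$ is nondecreasing in $\sigma$, and $\sigma\le R_0\le A\sigma W^\theta\le K\sigma$. Also
$$
\mu^*(x,T\sigma)\le T^\alpha\mu^*(x,\sigma)\qquad(T\ge1). \tag{9}
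$$

We claim that $\mu^*(x,\sigma)\le\mu(x,R)$ for $R=K\sigma$. Terms of the supremum with $R_0(x,\sigma')\le R$ obey this bound by monotonicity. For any other term put $u=R/(A\sigma')$. Then $u<w(x,R)^\theta$. Since $w\ge1$ and $\theta(\alpha-j)\le1$, it follows that $u^{\alpha-j}\le w(x,R)$. The term is therefore at most
$$
(\sigma/\sigma')^\alpha(A\sigma'W^\theta)^jW
=R^ju^{\alpha-j}(A/K)^\alpha W^{1+j\theta}
=R^ju^{\alpha-j}\le\mu(x,R).
$$

By continuity we can choose $\rho(x,\sigma)\in[R_0(x,\sigma),K\sigma]$ with $\mu(x,\rho)=\mu^*(x,\sigma)$. Assign to $x$ the half-open dyadic cube $Q(x,\sigma)$ that contains it and has side in $(\rho/2,\rho]$. A $\sigma$-cell consists of all points assigned the same cube. The mass of $Q(x,\sigma)$ is comparable to $\mu^*(x,\sigma)$, and for each $\sigma$ only $O(\log L)$ side lengths occur.

**Verification.** Property (a) follows from $\rho\le K\sigma$ and (2). For (c), the cube $Q(x,\sigma)$ meets $Q(x,T\sigma)$ and, by (9), has at least $cT^{-\alpha}$ times its mass. Apply (8).

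For (b), let $x,y$ be $\sigma$-linked, so that $|x-y|\le R_0(x,\sigma)\le\rho(x,\sigma)$. Put $b=2^{(D+1)\theta}$. For $\sigma'\ge\sigma$ and $R=R_0(x,b\sigma')$ we have $w(y,R)\le2^{D+1}w(x,R)$. Hence $R_0(y,\sigma')\le R$ and
$$
\mu\big(y,R_0(y,\sigma')\big)\le C\mu\big(x,R_0(x,b\sigma')\big).
$$
Thus $\mu^*(y,\sigma)\le C\mu^*(x,\sigma)$, and the reverse inequality holds by symmetry. The cubes assigned to $x$ and $y$ have comparable masses, and (8) gives (b). ∎

## APPENDIX IV: PROOF OF PROPOSITION 3.4

### A. Ordering the flats

Put $d_t(x)=\operatorname{dist}(x,F_1\cup\dots\cup F_t)$. There is an ordering with two properties.

- **(O1)** For every $x\in\mathbb R^D$, the numbers $d_t(x)$ take at most $C\log L$ distinct values.
- **(O2)** A ball that misses $F_1,\dots,F_{t-1}$ meets at most $C(L/t)\log L$ flats.

These are the familiar properties of least-element lists [12] and random nets [16]. We include the argument.

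By duality, the distance to a flat in the maximum norm is a maximum of boundedly many affine functions. The ranking of the flats by distance from $x$, with ties broken by a fixed rule, is therefore determined by the signs of $O(L^2)$ affine functions. So only $L^C$ rankings occur.

Order the flats uniformly at random. For a fixed ranking, the number of successive minima is a sum of independent Bernoulli variables with means $1/t$. It exceeds $C'\log L$ with probability at most $L^{2-C'}$ for large $L$. A given set of $n$ flats is missed by the first $t-1$ with probability at most $\exp(-n(t-1)/L)$. The flats meeting a ball form an initial segment of a ranking, so a union bound proves both properties.

### B. The map and the weights

A *site* is a pair $(c,r)$ with $r$ dyadic and $c\in r\mathbb Z^D$. It is *active* if $10r\le d_t(c)\le\Lambda r$ for some $t$. Each active site has a threshold vector $\tau\in[0,r]^m$, to be chosen below, and a *bump* with coordinates
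$$
b_a(x)=\min\{\tau_a,(3r-|x-c|)_+\},\qquad a=1,\dots,m.
$$
The bump vanishes outside $B(c,3r)$, which we call its support, and equals $\tau$ on $B(c,2r)$. Randomised functions of the distance to a boundary were used for embeddings by Rao [11].

If an active site satisfies $|x-c|\le4r$, then
$$
6r\le d_t(x)\le2\Lambda r\quad\text{for some }t. \tag{10}
$$
By (O1), each $x$ has at most $P=\lceil C\log^2L\rceil$ such sites. Also, at any point, the bumps of scale at most $r$ sum to $O(r)$. Define
$$
G(x)=\Gamma x+\sum_{\text{active sites}}b(x),
$$
where $\Gamma$ is an $m\times D$ matrix of bounded norm. Then $G$ is $3P$-Lipschitz on $\mathbb R^D$, which gives (G1).

Let $\gamma_t$ be the minimum of $1$ and all values $|(\Gamma+Z)u|$. Here $u$ ranges over vectors parallel to $F_t$ with $|u|=1$, and $Z$ ranges over integer matrices with entries in $[-P,P]$. For $j=0$ this means $\gamma_t=1$.

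There are at most $\Pi$ matrices $Z$. For Gaussian $\Gamma$, (3) therefore gives $\Pr\{\gamma_t^{-\beta}>y\}\le\Pi/y$. With probability at least $0.9$, all the $\gamma_t^{-\beta}$ are at most $L\Pi$. Truncated at that level, they have means at most $\Pi$. By Markov's inequality we can fix $\Gamma$ of bounded norm with
$$
\sum_t(L/t)\gamma_t^{-\beta}\le L\Pi.
$$
Set $\omega_t=\Pi_0(L/t)\gamma_t^{-\beta}$, where $\Pi_0$ is a large power of $\log L$, chosen last. Then $W\le L\Pi$.

### C. Quiet points

We verify (G2) for every choice of thresholds. Each coordinate of a bump is built from the affine functions $0$, $\tau_a$ and $3r\pm(x_i-c_i)$. Call their pairwise differences the *switch functions* of the site.

Declare $x$ to be $s$-quiet if none of the following numbers lies in $(s/P,\Lambda^3s]$:

- the distances $d_t(x)$;
- the values $|\psi(x)|$, where $\psi$ is a switch function of an active site with $|x-c|\le4r$.

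There are at most $\Pi$ distinct such numbers, and each excludes $O(\log L)$ dyadic scales.

Let $x,y$ be $s$-quiet, with $|x-y|\le\Lambda s$ and $|Gx-Gy|\le6s$. Let $t$ be the least index with $d_t(x)\le s/P$. Earlier flats are farther than $\Lambda^3s/2$ from the segment $[x,y]$. Quietness of $y$ forces $d_t(y)\le s/P$. Thus $F_t$ is within $s/P$ of both endpoints, and hence of every point of the segment.

By (10), an active site whose support meets the segment has $r\le s$ or $r\ge\Lambda^2s/4$. Bumps of the first kind sum to $O(s)$. Sites of the second kind have $|x-c|,|y-c|\le4r$, so there are at most $P$ of them. Each of their switch functions either has absolute value at most $s/P$ along the whole segment or has constant sign there.

It follows that the minimum of $\tau_a$ and the functions $3r\pm(x_i-c_i)$ stays, along the segment, within $s/P$ of the function that attains it at $x$. The same reasoning applies to the maximum with zero. So each of these bumps is within $2s/P$ of an affine function on the segment.

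Therefore $G$ is within $O(s)$ of an affine function on the segment, and hence within $O(s)$ of $G(x)$. Step from $x$ to $F_t$, move along $F_t$ in small steps, and step to $y$. This chain can be kept within $s/P$ of the segment, so its image has diameter $O(s)$. This proves (G2).

### D. Choosing the thresholds

Put $J=10P\lceil\log L\rceil^2$ and $P_1=CJ^DP^m$, with $C$ large. Consider dyadic $\sigma\le r\le L^2\sigma$ and a *window* $B(a,2Jr)$ with $a\in r\mathbb Z^D$. Let $G_0$ be the sum of $\Gamma x$ and the bumps with scales in $[\sigma,2Jr]$.

There is a family $\mathcal G$ of at most $\exp(CP\log L)$ functions, independent of the thresholds, with the following property. For all thresholds and all $y$ in the window, some $g\in\mathcal G$ satisfies
$$
|G-G(y)-G_0-g|\le CP\sigma\quad\text{on the window.} \tag{11}
$$
To see this, note first that the smaller bumps contribute $O(\sigma)$. At most $P$ larger bumps meet the window. Up to an additive constant, each of their coordinates is determined on the window by a threshold in an interval of length at most $4Jr$. Discretise these thresholds with mesh $\sigma$, and normalise the resulting functions to vanish at $a$. The remaining additive constant is within $CPJr$ of $-\Gamma a$, and we discretise it with the same mesh.

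Call an active site $(c,r)$ *thin* if the number $n$ of flats meeting $B(c,2r)$ satisfies $P_1n\le(r/\sigma)^\beta$. Fix a $\sigma$-net of $Y\cap B(c,2r)$ with at most $Cn(r/\sigma)^j$ points. The site is *crossed for $g$* if at least $r/(4\sigma)$ net points satisfy $|G_0+g|<C_1P\sigma$. Here $C_1$ exceeds the constant in (11) by five.

The bad event for $(\sigma,r,a)$ is that, for some $g\in\mathcal G$, there are $J/10$ crossed thin sites of scale $r$ with disjoint supports inside the window.

Choose all thresholds independently and uniformly. On $B(c,2r)$, the threshold of $(c,r)$ acts by translation. Conditionally on all other thresholds, Markov's inequality shows that a thin site is crossed for a given $g$ with probability at most
$$
Cn(r/\sigma)^j(P\sigma/r)^m(\sigma/r)=CP^mn(\sigma/r)^\beta\le CP^m/P_1.
$$
For sites with disjoint supports, these events are independent once the thresholds of all remaining sites are fixed. The bad event thus has probability at most
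$$
\exp(CP\log L)\big((5J)^D\,CP^m/P_1\big)^{J/10}\le\exp(CP\log L-P\log^2L).
$$

The event depends only on sites that meet its window and have scales in $[\sigma,2Jr]$. Since $2Jr/\sigma\le L^3$, it shares variables with at most $L^C$ other events. By the local lemma, every finite collection of bad events can be avoided. The events are open in the compact product space of thresholds, so all can be avoided at once. Fix such thresholds.

### E. Linking chains are short

Suppose that a $\sigma$-linking chain starting at $x$ leaves $B(x,R)$, although $R\ge\sigma\omega_t^{1/\beta}$ for the first flat $F_t$ meeting this ball.

Round $\sigma$ up to a dyadic number, which loses at most a factor of two in this inequality. If $R>L^2\sigma$, replace $R$ by $L^2\sigma$ and update $t$. The inequality persists, because all weights are at most $L^2$. Stop the chain at its first exit from $B(x,R)$.

By (O2), the ball meets at most $n=C(L/t)\log L$ flats. Let $r_0$ be the least dyadic number that is at least $2\sigma(P_1n)^{1/\beta}$. By the definition of $\omega_t$,
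$$
R\ge\Pi_1r_0/\gamma_t, \tag{12}
$$
where $\Pi_1$ can be made any prescribed power of $\log L$ by the choice of $\Pi_0$.

**Claim.** If $y$ is a chain point in $B(x,R/2)$, then no $d_i(y)$ lies in $[20Jr_0,\ \Lambda R/(32J)]$.

*Proof.* Otherwise there is a dyadic $r\in[r_0,R/(8J)]$ with $20Jr\le d_i(y)\le\Lambda r/2$. All sites of scale $r$ centred in $B(y,Jr)$ are then active.

For $l=1,\dots,J/10$, let $y_l$ be the first subsequent chain point at distance at least $9lr$ from $y$. Choose $c_l\in r\mathbb Z^D$ within $r/2$ of $y_l$. The sites $(c_l,r)$ have disjoint supports, which lie both in $B(x,R)$ and in the window centred at a grid point nearest to $y$. They are thin because $r\ge r_0$.

As the chain moves from $y_l$ to distance $r$ from $y_l$, it visits at least $r/(4\sigma)$ points of $B(c_l,2r)$ that are mutually more than $2\sigma$ apart. Their nearest net points are distinct. Since $|G-G(y)|\le\sigma$ on the chain, (11) shows that all these sites are crossed for the same $g$. This is a bad event, a contradiction. ∎

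Let $y$ be a chain point in $B(x,R/2)$. We have $d_t(y)\le3R/2$, while earlier flats are at distance at least $R/2>20Jr_0$ from $y$. The claim therefore gives
$$
\operatorname{dist}(y,F_t)\le20Jr_0. \tag{13}
$$
By (10) and the claim, a site whose support contains $y$ has $r\le4Jr_0$ or $r\ge R/(64J)$. Let $G_1$ be the sum of $\Gamma x$ and all bumps of scale at least $R/(64J)$. Then
$$
|G(y)-G_1(y)|\le CJr_0. \tag{14}
$$

At most $P+CJ^D$ of the bumps in $G_1$ meet $B(x,R)$. Their switch functions cut this ball into $n_0\le\Pi$ convex pieces, where the bound does not depend on $\Pi_0$. On each piece $G_1$ is affine, with linear part $\Gamma+Z$ for an integer matrix $Z$ with entries in $[-P,P]$.

Choose $n_0+1$ chain points whose distances from $x$ are within $\sigma$ of the numbers $lR/(4n_0)$, $0\le l\le n_0$. Two of them, $y$ and $y'$, lie in the same piece. By (12), $|y-y'|\ge R/(5n_0)$.

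By (14), $|(\Gamma+Z)(y-y')|\le CJr_0$. By (13), $y-y'$ is within $40Jr_0$ of a vector $u$ parallel to $F_t$. Hence
$$
\gamma_t|u|\le|(\Gamma+Z)u|\le CPJr_0.
$$
It follows that $R\le Cn_0PJr_0/\gamma_t$. This contradicts (12) when $\Pi_0$ is large enough. ∎

## REFERENCES

[1] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, pp. 1872–1882, 2009.

[2] Y. Lu and M. Do, "A theory for sampling signals from a union of subspaces," *IEEE Trans. Signal Process.*, vol. 56, no. 6, pp. 2334–2345, 2008.

[3] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[4] S. Dirksen, "Dimensionality reduction with subgaussian matrices: a unified theory," arXiv:1402.3973, 2014.

[5] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, pp. 579–616, 1991.

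[6] J. Matoušek, "Bi-Lipschitz embeddings into low-dimensional Euclidean spaces," *Comment. Math. Univ. Carolinae*, vol. 31, no. 3, pp. 589–600, 1990.

[7] J. Matoušek and A. Sidiropoulos, "Inapproximability for metric embeddings into $\mathbb R^d$," *Trans. Amer. Math. Soc.*, vol. 362, pp. 6341–6365, 2010.

[8] A. N. Kolmogorov and Ya. M. Barzdin, "On the realization of networks in three-dimensional space," *Problemy Kibernetiki*, vol. 19, 1967.

[9] M. Gromov and L. Guth, "Generalizations of the Kolmogorov–Barzdin embedding estimates," *Duke Math. J.*, vol. 161, 2012.

[10] J. Cheeger and B. Kleiner, "Realization of metric spaces as inverse limits, and bilipschitz embedding in $L_1$," *Geom. Funct. Anal.*, vol. 23, 2013.

[11] S. Rao, "Small distortion and volume preserving embeddings for planar and Euclidean metrics," in *Proc. Symp. Computational Geometry*, 1999.

[12] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.*, vol. 55, 1997.

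[13] R. Krauthgamer, J. R. Lee, M. Mendel, and A. Naor, "Measured descent: a new embedding method for finite metrics," *Geom. Funct. Anal.*, vol. 15, 2005.

[14] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[15] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385, 2015.

[16] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete Comput. Geom.*, vol. 2, 1987.
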